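# An $N^{7/4}$ Lower Bound for Deterministic Inner Solvers of the Inexact Multiobjective Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Tang and Yang recently proposed an inexact proximal gradient method for composite multiobjective optimization that uses only the proximal mappings of the individual components. With tolerances of order $k^{-2}$, their estimates allow $\mathcal O(N^7)$ proximal evaluations for $N$ outer iterations. We ask how far better inner solvers can reduce this cost. Consider a fixed number $m\ge2$ of objectives, proximal parameters in a fixed positive interval, and tolerances of order $k^{-p}$ with $1<p\le2$. We prove that every deterministic solver needs $\Omega(N^{(3p+1)/4})$ oracle calls in the worst case, even if it reuses all earlier information and looks ahead. The hard problems have no smooth part, a dimension that grows with $N$, and a domain whose diameter is a sufficiently large constant. For affine smooth parts and bounded domains, we give a solver that attains the bound up to a factor $\log^2N$. Under the tolerances for which the $\mathcal O(1/k)$ outer rate was proved, accuracy $\varepsilon$ therefore costs $\Omega(\varepsilon^{-7/4})$ calls in the worst case, although $\mathcal O(\varepsilon^{-1})$ calls suffice if the stopping criterion is dropped.

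## 1. Introduction

We study the cost of solving the composite multiobjective problem

$$\min_{x\in\mathbb R^n}\ \bigl(F_1(x),\dots,F_m(x)\bigr),\qquad F_i=f_i+g_i+h. \tag{MOP}$$

All functions are convex. The $f_i$ are smooth, the $g_i$ are Lipschitz continuous, and the common term $h$ is proper and lower semicontinuous.

Descent methods for such problems decrease all objectives at once and need no weights to be fixed in advance. Tanabe et al. (2019) extended the steepest descent method of Fliege and Svaiter (2000) to the composite case. At a point $x$, their method solves

$$\min_u\ \max_{i}\bigl\{\langle\nabla f_i(x),u-x\rangle+g_i(u)-g_i(x)\bigr\}+h(u)-h(x)+\frac1{2\beta}\|u-x\|^2. \tag{P}$$

The maximum couples the $g_i$, so their separate proximal mappings do not solve (P). Fan et al. (2026) therefore accept approximate solutions under a criterion with a relative part and an absolute tolerance $\eta_k$. They prove an $\mathcal O(1/k)$ rate when $\sum_k(k+1)\eta_k<\infty$. Under a uniformity assumption, their inner solver uses $\mathcal O(\eta_k^{-3})$ proximal evaluations. For the schedule $\eta_k=10^{-3}/(k+1)^2$ of their experiments, this gives $\mathcal O(N^7)$ over $N$ iterations.

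Their outer method accepts any inner solver, so it is natural to ask for the cost of the best one. A lower bound for a single subproblem does not answer this question. Consecutive subproblems involve the same functions, and work spent on one may serve many others.

Earlier estimates of the total cost of inexact proximal methods are upper bounds for particular inner solvers, sometimes with warm starts (Lin et al., 2018; Li and Wang, 2026). They build on error analyses such as that of Schmidt et al. (2011). Lower bounds are known for exact proximal oracles (Woodworth and Srebro, 2016), weak proximal oracles (Garber, 2026) and smooth multiobjective problems (Sampaio, 2025). These concern the cost of finding one approximate solution. In our setting, accuracy $1/N$ costs only $\mathcal O(N)$ calls, so such bounds cannot show the additional cost of the criterion.

Our contributions are as follows.

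(1) For $m\ge2$ and $\eta_k=\mathcal O(k^{-p})$, $1<p\le2$, every deterministic solver needs $\Omega(N^{(3p+1)/4})$ calls to produce $N$ iterates in the worst case (Theorem 1). This holds in high dimension, with proximal parameters in a fixed positive interval and a domain of sufficiently large constant diameter.

(2) For affine $f_i$ and bounded $\operatorname{dom}h$, we attain this bound up to a factor $\log^2N$ (Theorem 2). The solver cuts one long proximal step into many acceptable short steps. A logarithmic barrier on the weights controls every objective along the way.

(3) In the setting of (1), with $f=0$ and $\sum_k(k+1)\eta_k<\infty$, the best possible cost of reaching accuracy $\varepsilon$ is $\varepsilon^{-7/4}$ up to logarithmic factors (Corollary 2).

Section 2 fixes the oracle model, and Section 3 analyzes the stopping criterion. Section 4 proves the lower bound. Section 5 presents the solver, Section 6 bounds its cost, and Section 7 concludes.

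## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex, and put $F_\lambda=\sum_i\lambda_iF_i$. Unmarked norms are Euclidean, and $P_K$ is the orthogonal projection onto a subspace $K$. We write $s\in\partial_\epsilon\phi(x)$ if $\phi(z)\ge\phi(x)+\langle s,z-x\rangle-\epsilon$ for all $z$. Accuracy is measured by the usual merit function (Tanabe et al., 2023),

$$\operatorname{gap}(x)=\sup_{z\in\operatorname{dom}h}\ \min_{i\in[m]}\bigl(F_i(x)-F_i(z)\bigr),$$

which vanishes exactly at weakly Pareto optimal points.

**Definition 1.** For $R\ge1$, the class $\mathcal P_m(R)$ consists of the problems (MOP), in any dimension, in which $f=0$, each $g_i$ is $1$-Lipschitz, and $\operatorname{dom}h$ contains $x^0=0$ and has diameter at most $R$.

Affine $f_i$ can be absorbed into the $g_i$ without changing the method or its criterion. We let the proximal parameters $\beta_k$ vary in $[1,\bar\beta]$. Both normalizations, of the Lipschitz constant and of the smallest parameter, are obtained by rescaling $x$ and $F$.

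**Definition 2.** An *oracle call* selects $\phi\in\{g_1,\dots,g_m,h\}$, a point $x$ and a number $\gamma>0$. It returns $\phi(x)$ and $\operatorname{prox}_{\gamma\phi}(x)$. A *solver* is a deterministic procedure that makes oracle calls and outputs points $x^1,x^2,\dots$. It knows $N$ and all parameters, and its memory and other computations are unrestricted.

We use two standard results; see Beck and Teboulle (2012) for the first and Beck and Teboulle (2009, Theorem 4.4) for the second.

**Proposition 1.**

(i) Let $g$ be convex and $1$-Lipschitz, and let $\tilde g(x)=\min_z\{g(z)+\|z-x\|^2/(2\delta)\}$. Then $\tilde g$ is convex and $1$-Lipschitz, and $0\le g-\tilde g\le\delta/2$. Its gradient $(x-\operatorname{prox}_{\delta g}(x))/\delta$ is $(1/\delta)$-Lipschitz.

(ii) Let $\Psi$ be the sum of a convex $L$-smooth function and a proper closed convex function, with minimizer $d^*$. After $k$ iterations from $d_0$, FISTA satisfies $\Psi(d_k)-\Psi(d^*)\le2L\|d_0-d^*\|^2/(k+1)^2$.

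## 3. Inexactness analysis

We recall the criterion of Fan et al. (2026) for $f=0$. Fix $\tau\in(0,1)$ and $\tau_0\in[0,1)$. At $x\in\operatorname{dom}h$, consider $u,w\in\mathbb R^n$, $\lambda\in\Delta_m$ and $\epsilon_1,\epsilon_2\ge0$, where $u$ and $x^+=u-\beta w$ lie in $\operatorname{dom}h$. Their approximate optimality condition reads

$$\frac{x-x^+}\beta\in\partial_{\epsilon_1}F_\lambda(u),\qquad \max_i\bigl(F_i(x^+)-F_i(x)\bigr)\le F_\lambda(x^+)-F_\lambda(x)+\epsilon_2. \tag{AOC}$$

The tuple is accepted with tolerance $\eta$ if

$$\xi\le\frac{(1-\tau)\tau_0}{2\beta}\|u-x\|^2+\eta, \tag{1}$$

where

$$\xi=\frac\tau{2\beta}\bigl(\|x^+-x\|^2-\|u-x\|^2\bigr)+\frac\beta2\|w\|^2+F_\lambda(x^+)-F_\lambda(u)+2\epsilon_1+\epsilon_2 .$$

When $f=0$, the second part of (AOC) makes their line search accept the unit step. The next iterate is then $x^+$. We ignore the outer termination test, which can only shorten a run.

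**Definition 3.** A sequence $x^0,\dots,x^N$ is *admissible* if each step $x^k\mapsto x^{k+1}$ comes from a tuple satisfying (AOC) and (1), with $\eta=\eta_k$ and some $\beta_k\in[1,\bar\beta]$.

If $w=0$, then $\xi=2\epsilon_1+\epsilon_2$, and our solver will use this case. The lower bound uses only the next inequality. It is essentially contained in the convergence proof of Fan et al. (2026, Section 5).

**Lemma 1.** Let $\psi_k(z)=\max_i(F_i(z)-F_i(x^k))$. An admissible sequence satisfies, for all $z\in\operatorname{dom}h$,

$$2\beta_k\bigl(\psi_k(x^{k+1})-\psi_k(z)\bigr)+\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\beta_k\eta_k. \tag{2}$$

*Proof.* Drop the index $k$. The inclusion in (AOC) gives

$$F_\lambda(u)-F_\lambda(z)\le\frac{\langle x-x^+,u-z\rangle}\beta+\epsilon_1=\frac{\|x-z\|^2-\|x^+-z\|^2+\|\beta w\|^2-\|u-x\|^2}{2\beta}+\epsilon_1 .$$

By the definition of $\xi$,

$$F_\lambda(x^+)-F_\lambda(z)+\epsilon_2\le\frac{\|x-z\|^2-\|x^+-z\|^2}{2\beta}+\xi-\frac{1-\tau}{2\beta}\|u-x\|^2 .$$

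By (1), the last two terms sum to at most $\eta$. By (AOC) and $\psi(z)\ge F_\lambda(z)-F_\lambda(x)$, the left side is at least $\psi(x^+)-\psi(z)$. ∎

## 4. The lower bound

In the problem below, one coordinate acts as a clock. As it advances, the other coordinates are drawn toward $J$ orthogonal targets in turn. We show that an admissible sequence must approach half of the targets. We then show that finding these targets costs order $1/\theta$ calls per target, however the calls are shared. For $p=2$, we will have $J\asymp N^{1/2}$ and $1/\theta\asymp N^{5/4}$.

Throughout this section, $1<p\le2$, $\bar\eta>0$, $\eta_k\le\bar\eta(k+1)^{-p}$ and $\tilde\eta=\sum_k\eta_k$. The horizon $N$ is sufficiently large in terms of $p,\bar\eta,\bar\beta$, and implied constants depend only on these numbers.

### 4.1. The hard problem

Put $R_1=100\bar\beta(1+\tilde\eta)$ and $C_0=150\bar\beta\log(448\bar\beta)$. Define

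$$v=\frac3N,\qquad \vartheta=4\bar\beta^2v^2+2\bar\beta\bar\eta\Bigl(\frac{16\bar\beta}N\Bigr)^p,\qquad J=\Bigl\lfloor\sqrt{\frac v{64\vartheta}}\Bigr\rfloor,\qquad T=\frac N{C_0J},$$

$$D=4\sqrt{\vartheta T},\qquad \theta=\frac{8D}T,\qquad \rho=\sqrt{1-\theta},\qquad q=\Bigl\lfloor\frac J{16\theta}\Bigr\rfloor .$$

Since $\vartheta\asymp N^{-p}$, we have

$$J\asymp N^{(p-1)/2},\quad T\asymp N^{(3-p)/2},\quad D\asymp N^{-3(p-1)/4},\quad\theta\asymp N^{-(p+3)/4},\quad q\asymp N^{(3p+1)/4}. \tag{3}$$

Choose an integer $M>q$ with $\rho^{4M+4}\le1/2$. The variable is $x=(t,\omega,y)$, where $t,\omega\in\mathbb R$ and

$$y=(y_0,\dots,y_{2M+1},y_*),\qquad y_l\in\mathbb R^J,\quad y_*\in\mathbb R^{q+N}.$$

For $0\le l\le2M$, let $r_l=y_{l+1}-\rho y_l$. Let $A_1y$ collect the $r_l$ with $l$ even, and $A_2y$ those with $l$ odd. The residuals in each collection involve disjoint blocks, so $\Pi_i=A_i^\top A_i/(1+\rho^2)$ is an orthogonal projection.

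Chains with geometrically decaying solutions are classical (Nesterov, 2004). Splitting the links by parity follows Arjevani and Shamir (2015) and Woodworth and Srebro (2016).

Both $A_1$ and $A_2$ vanish on the orthonormal vectors

$$\nu_j=\nu_0\,(e_j,\rho e_j,\dots,\rho^{2M+1}e_j,0),\qquad j\in[J].$$

Here $e_j$ is a coordinate vector of $\mathbb R^J$, and the scalar $\nu_0>0$ is given by $\nu_0^{-2}=\sum_{l=0}^{2M+1}\rho^{2l}$. Thus $\theta\le\nu_0^2\le2\theta$, and $\alpha:=D/(\nu_0T)\le\sqrt\theta/8$.

For $j\in[J]$, let

$$c_j=1+\frac jJ,\qquad I_j=\Bigl[c_j-\frac1{4J},\,c_j\Bigr],\qquad \ell_j(t)=\frac v2\bigl((t-3)^2-(t-c_j)^2\bigr).$$

The $I_j$ are disjoint subintervals of $[1,2]$. Each $\ell_j$ is affine, with slope in $[-2v,-v]$.

Let $\chi(s)=s^2/2$ for $s\le1$ and $\chi(s)=s-1/2$ for $s>1$. Define

$$G(t,y)=\max_{j\in[J]}\{\ell_j(t)-\alpha y_{0,j}\}+\frac{\chi(\|y\|)}T,$$

$$g_1=G+\frac{\|A_1y\|}4+\frac\omega2,\qquad g_2=\dots=g_m=G+\frac{\|A_2y\|}4-\frac\omega2 .$$

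Let $h$ be the indicator function of $\{|t|\le R_1,\ |\omega|\le R_1,\ \|y\|\le1\}$. The Lipschitz constant of $G$ tends to zero as $N\to\infty$, and $\|A_i\|\le\sqrt2$. Hence the problem belongs to $\mathcal P_m(3R_1)$.

The mean $\bar g=(g_1+g_2)/2$ does not depend on $\omega$. The next lemma shows that its minimizer in $y$ is $D\nu_j$ whenever $t\in I_j$.

**Lemma 2.** For all $t\in\mathbb R$, $j\in[J]$ and $\|y\|\le1$,

$$\bar g(t,y)\ge\ell_j(t)+\frac{\|y-D\nu_j\|^2-D^2}{2T}.$$

Equality holds if $t\in I_j$ and $y=D\nu_j$.

*Proof.* Substituting $y_l=\rho^ly_0+\sum_{i<l}\rho^{l-1-i}r_i$ gives

$$\nu_0\langle\nu_j,y\rangle=y_{0,j}+\sum_i\gamma_ir_{i,j},\qquad 0\le\gamma_i=\nu_0^2\sum_{l>i}\rho^{2l-1-i}\le\rho^{i+1}.$$

Since $\sum_i\gamma_i^2\le1/\theta$, the Cauchy–Schwarz inequality yields

$$\alpha y_{0,j}\le\frac DT\langle\nu_j,y\rangle+\frac{\|A_1y\|+\|A_2y\|}8 .$$

Keeping only the $j$th term of the maximum in $G$ proves the inequality.

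If $t\in I_j$ and $i\ne j$, then $\ell_j(t)-\ell_i(t)\ge v/(4J^2)\ge16\vartheta=D^2/T$. At $y=D\nu_j$ we have $\alpha y_{0,j}=D^2/T$ and $y_{0,i}=0$. So the $j$th term attains the maximum, and equality follows. ∎

### 4.2. Admissible sequences on the hard problem

Write $x^k=(t^k,\omega^k,y^k)$, $\sigma=g_1-g_2$ and $\sigma_k=\sigma(x^k)$. On $\operatorname{dom}h$,

$$\psi_k(z)=\bar g(z)-\bar g(x^k)+\tfrac12|\sigma(z)-\sigma_k|. \tag{4}$$

We first show that the permitted errors barely affect the clock.

**Lemma 3.** For an admissible sequence with at most $N$ steps, we have $|\sigma_k|\le R_1$ for all $k$. There are also numbers $s_k\ge0$ with $\sum_ks_k\le1/25$ such that

$$v-s_k\le t^{k+1}-t^k\le2\bar\beta v+s_k. \tag{5}$$

*Proof.* By Lemma 2, $\bar g(0)-\min_{\operatorname{dom}h}\bar g\le2vR_1+D^2/(2T)\le1$. Take $z=x^k$ in (2), use (4), and sum over $k$. This gives

$$\sum_k\Bigl(\frac{\|x^{k+1}-x^k\|^2}{2\beta_k}+\frac{|\sigma_{k+1}-\sigma_k|}2\Bigr)\le1+\tilde\eta .$$

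Since $\sigma_0=0$, the bound on $\sigma_k$ follows. Moreover, the numbers $s_k=(\|x^{k+1}-x^k\|^2+2\beta_k\eta_k)/R_1$ sum to at most $1/25$, and $\|x^{k+1}-x^k\|\le R_1/50$.

Suppose that (5) holds for all indices below $k$. Then $|t^k|\le6\bar\beta+1/25$, so $|t^{k+1}|\le R_1/2$. Thus $z=x^{k+1}+(\mu,0,0)$ is feasible for $\mu=\pm R_1/2$. For this $z$, (2) becomes

$$\mu(t^{k+1}-t^k)\ge\beta_k\bigl(\bar g(x^{k+1})-\bar g(z)\bigr)-|\mu|s_k .$$

The difference quotients of $\bar g$ in $t$ lie in $[-2v,-v]$. The two signs of $\mu$ therefore give (5) at $k$. ∎

The clock thus stays in many of the intervals $I_j$ long enough for $y^k$ to approach the corresponding target.

**Lemma 4.** Let $x^0,\dots,x^N$ be admissible. For at least $J/2$ indices $j$, there is $k\le N$ with $\|y^k-D\nu_j\|\le D/2$.

*Proof.* *Step 1: a recursion.* For $\bar y\in\{0,D\nu_1,\dots,D\nu_J\}$, put

$$V_k(\bar y)=\|y^k-\bar y\|^2+(\omega^k-\sigma_k)^2 .$$

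Since $A_i\bar y=0$, we have

$$|\omega^k-\sigma_k|=\tfrac14\bigl|\|A_1y^k\|-\|A_2y^k\|\bigr|\le\tfrac12\|y^k-\bar y\|.$$

Hence $V_k(\bar y)\le2\|y^k-\bar y\|^2$. Taking $\bar y=0$ also gives $|\omega^k-\sigma_k|\le1/2$.

The point $z=(t^k,\sigma_k,\bar y)$ is feasible by Lemma 3. It satisfies $\sigma(z)=\sigma_k$ and $\|x^k-z\|^2=V_k(\bar y)$. With $\mu=|t^{k+1}-t^k|$, we also have

$$\|x^{k+1}-z\|^2\ge\mu^2+V_{k+1}(\bar y)-|\sigma_{k+1}-\sigma_k|,\qquad \bar g(z)\le\bar g(t^{k+1},\bar y)+2v\mu .$$

Insert these estimates into (2). Since $\beta_k\ge1$, the last term of (4) compensates for $-|\sigma_{k+1}-\sigma_k|$. Also $4\beta_kv\mu-\mu^2\le4\bar\beta^2v^2$. For $k\ge N/(16\bar\beta)$, the definition of $\vartheta$ then gives

$$V_{k+1}(\bar y)+2\beta_k\bigl[\bar g(t^{k+1},y^{k+1})-\bar g(t^{k+1},\bar y)\bigr]\le V_k(\bar y)+\vartheta. \tag{6}$$

*Step 2: the large early errors die out.* Take $\bar y=0$. Apply Lemma 2 with an index maximizing $\ell_j(t^{k+1})$. The bracket in (6) is then at least $\|y^{k+1}\|^2/(4T)-D^2/T$, so

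$$\Bigl(1+\frac1{4T}\Bigr)V_{k+1}(0)\le V_k(0)+\frac{3\bar\beta D^2}T .$$

The fixed point of this recursion is $12\bar\beta D^2$, and $V_k(0)\le2$ always. Iterate from $\lceil N/(16\bar\beta)\rceil$ and use $N/T=C_0J$ and (3). We obtain

$$V_k(0)\le12\bar\beta D^2+2e^{-J}\le13\bar\beta D^2\qquad\text{for }k\ge N/(7\bar\beta). \tag{7}$$

*Step 3: long stays.* By (5), $t^N>2$. Let $k_j^+$ be the first index with $t^k\ge c_j$. Let $k_j^-$ be the last earlier index at which $t^k$ lies to the left of $I_j$. Then $t^k\in I_j$ for $k_j^-<k<k_j^+$. Since $t^{k_j^-+1}\ge1$, (5) also gives $k_j^-\ge N/(7\bar\beta)$.

Let $\Omega$ be the union of the possibly empty intervals $(t^k+2\bar\beta v,\,t^{k+1}]$. Its length is at most $1/25$. Thus, for at least $J/2$ indices $j$, the set $I_j\setminus\Omega$ has length at least $1/(8J)$.

Fix such a $j$. The intervals $(t^k,\,t^k+2\bar\beta v]$ with $k_j^-\le k<k_j^+$ cover $I_j\setminus\Omega$. Therefore

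$$k_j^+-k_j^--1\ge\frac N{48\bar\beta J}-1\ge\frac{C_0T}{50\bar\beta}.$$

*Step 4: approach to the target.* Take $\bar y=D\nu_j$. By (7), $V_{k_j^-}(\bar y)\le56\bar\beta D^2$. For $k_j^-\le k\le k_j^+-2$, Lemma 2 and (6) give

$$\Bigl(1+\frac1{2T}\Bigr)V_{k+1}(\bar y)\le V_k(\bar y)+\vartheta .$$

The fixed point is $2T\vartheta=D^2/8$, and $1+1/(2T)\ge e^{1/(3T)}$. Hence

$$V_{k_j^+-1}(\bar y)\le\frac{D^2}8+56\bar\beta D^2e^{-C_0/(150\bar\beta)}=\frac{D^2}4 .\qquad∎$$

### 4.3. The cost of finding the targets

One oracle call can advance along all $J$ chains at once, so the usual count of nonzero coordinates is not enough. We use a trace instead. Simchowitz et al. (2018) proved a bound of a related kind for eigenspaces of random matrices, by a different argument. The adaptive rotation below is the standard device of Nemirovski and Yudin (1983).

**Lemma 5.** For every solver there is an orthogonal matrix $U$ with the following property. Run the solver on $(g_i\circ U,\ h\circ U)$, and stop it after its $N$th output or before its $(q+1)$st call, whichever comes first. Then the $y$-components of all points $Ux^k$ lie in a subspace $Y$ with

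$$\sum_{j=1}^J\|P_Y\nu_j\|^2\le4\theta(J+q).$$

*Proof.* Write $y=(a,b,y_*)$, where $a_l=y_{2l}$ and $b_l=y_{2l+1}$ for $0\le l\le M$. Define

$$Sa=(0,a_0,\dots,a_{M-1}),\qquad Ea=\sum_l\rho^{2l}a_l\in\mathbb R^J .$$

On vectors whose last block vanishes, $S$ is an isometry and $ES=\rho^2E$. Let $K_0$ be the space of vectors $a$ supported on block $0$.

We maintain a subspace $Y=K\times K\times Z$, starting from $K=K_0$ and $Z=\{0\}$. After $k$ calls, $K$ will be supported on blocks $0,\dots,k$ and will satisfy

$$K_0\subseteq K,\qquad S^\top K\subseteq K,\qquad \operatorname{tr}(EP_KE^\top)\le J+k. \tag{8}$$

*Step 1: the effect of one call.* Consider a call on the unrotated problem at a point with $y\in Y$. The proximal mapping of $h$ only rescales $y$.

For $g_i$, let $Y'$ be any $\Pi_i$-invariant subspace containing $y$ and $Y_0=K_0\times\{0\}\times\{0\}$. Projection onto $Y'$ preserves block $0$ and commutes with $\Pi_i$. It therefore increases neither $g_i$ nor the distance to the query. By uniqueness, the $y$-component of the proximal point lies in $Y'$.

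For $i=1$, we have $A_1^\top A_1y=(-\rho c,c,0)$ with $c=b-\rho a$. So we may take $Y'=Y$.

For $i=2$, we have $\Pi_2Y_0=\{0\}$, so we may take $Y'=Y_0+\operatorname{span}\{y,\Pi_2y\}$. Here $A_2^\top A_2y=(Sc,-\rho c,0)$ with $c=S^\top a-\rho b\in K$.

In every case, the answer lies in $\mathbb R^2\times Y$ once $K$ is replaced by $K'=K+\mathbb RSc$ for a single $c\in K$.

*Step 2: this replacement preserves (8).* Put $X=S^\top K\subseteq K$. Then $K$ is the orthogonal sum of $K_0$ and $SX$. Hence $EP_KE^\top=I+\rho^4EP_XE^\top$, and

$$E(P_K-P_X)E^\top=I-(1-\rho^4)EP_XE^\top\preceq I .$$

Let $c'=c-P_Xc$. This vector lies in $K\cap X^\perp$, so $\|Ec'\|\le\|c'\|$. Moreover, $Sc'\perp K$ and $K'=K\oplus\mathbb RSc'$.

If $c'\ne0$, the trace in (8) thus grows by $\rho^4\|Ec'\|^2/\|c'\|^2\le1$. Otherwise it is unchanged. Finally, $S^\top Sc=c\in K$ gives $S^\top K'\subseteq K'$.

*Step 3: the rotation.* Maintain a subspace $W$ of the solver's space and an isometry $U$ from $W$ onto $\mathbb R^2\times Y$, initially arbitrary.

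Suppose that the solver queries or outputs a point outside $W$. Add the point to $W$, and map the new orthogonal direction to an unused direction of $y_*$. This enlarges only $Z$, and it happens at most $q+N$ times.

For a query $x$, compute the answer of the unrotated problem at $Ux$. Enlarge $K$ as in Step 1, and extend $U^{-1}$ isometrically to the new space $\mathbb R^2\times Y$. Return the function value and the image of the proximal point under $U^{-1}$.

At the end, extend $U$ to an orthogonal matrix. All answers given are correct for $(g_i\circ U,\ h\circ U)$. Since $\nu_j=\nu_0(E^\top e_j,\rho E^\top e_j,0)$, (8) gives

$$\sum_j\|P_Y\nu_j\|^2=\nu_0^2(1+\rho^2)\operatorname{tr}(EP_KE^\top)\le4\theta(J+q).\qquad∎$$

Combining the last two lemmas gives the lower bound. The solver need not output the tuples that certify its iterates.

**Theorem 1.** Let $m\ge2$, $1<p\le2$, $\eta_k\le\bar\eta(k+1)^{-p}$ and $R\ge300\bar\beta(1+\tilde\eta)$. There are $c>0$ and $N_0$, depending only on $p,\bar\eta,\bar\beta$, with the following property. For every $N\ge N_0$ and every deterministic solver, there is a problem in $\mathcal P_m(R)$ on which:

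(i) the solver does not output an admissible sequence of $N$ steps within $cN^{(3p+1)/4}$ oracle calls;

(ii) every admissible sequence $x^0,\dots,x^k$ with $k\le N$ has $\operatorname{gap}(x^k)\ge3/N$.

*Proof.* Take the rotated problem of Lemma 5. Admissibility is invariant under rotations.

Suppose that the solver outputs an admissible sequence of $N$ steps within $q$ calls. By Lemma 4, $\operatorname{dist}(\nu_j,Y)\le1/2$ for at least $J/2$ indices $j$. For these indices, $\|P_Y\nu_j\|^2\ge3/4$. Lemma 5 gives

$$\frac{3J}8\le4\theta(J+q)\le4\theta J+\frac J4,$$

which is false for $\theta<1/32$. Together with (3), this proves (i).

By Lemma 3, $|t^k|\le7\bar\beta$ for $k\le N$. Increasing $t^k$ by one is therefore feasible, and it lowers every objective by at least $v=3/N$. This proves (ii). ∎

## 5. A solver based on long steps

We now construct admissible sequences on $\mathcal P_m(R)$ with $\beta_k=1$, $w=0$ and $\xi\le\eta$, for a given $\eta\in(0,1]$. Implied constants depend only on $m$ and $R$ unless stated otherwise.

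The solver follows one $\epsilon$-subgradient for as long as it remains valid. This idea is related to the descent method of Bertsekas and Mitter (1973) and to the approximation of solution paths (Giesen et al., 2012). Several objectives add a difficulty: one with a small weight may fall and then rise along the segment, which violates the second part of (AOC). We prevent this with a logarithmic barrier, in the spirit of the method of centres (Huard, 1967).

### 5.1. The long step

Let $\delta=\eta/(m+7)$, and let $\tilde g_i$ be the envelopes of Proposition 1(i). Put $\tilde F_i=\tilde g_i+h$. For $x\in\operatorname{dom}h$, $0<\kappa\le\delta$ and a pair $\pi=(\lambda,d)\in\Delta_m\times\mathbb R^n$, define

$$\Gamma_x(\pi)=\sup_{z\in\operatorname{dom}h}\bigl\{\tilde F_\lambda(x)-\tilde F_\lambda(z)+\langle d,x-z\rangle\bigr\},\qquad \mathcal E_\kappa(\pi)=\frac{\|d\|^2}2-\kappa\sum_i\log\lambda_i .$$

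Thus $\Gamma_x(\pi)$ is the least $\epsilon\ge0$ with $-d\in\partial_\epsilon\tilde F_\lambda(x)$. It is convex in $x$. As a function of $\pi$, it is convex and $R$-Lipschitz for the norm $\|\lambda\|_1+\|d\|$.

The function $-\sum_i\log\lambda_i$ is $1$-strongly convex on $\Delta_m$ for the $\ell_1$ norm, because $\sum_iu_i^2/\lambda_i^2\ge\|u\|_1^2$. Consequently,

$$\operatorname{smax}(\zeta)=\max_{\lambda\in\Delta_m}\Bigl\{\langle\lambda,\zeta\rangle+\kappa\sum_i\log\lambda_i\Bigr\}$$

is convex, nondecreasing and differentiable. Its gradient is the maximizing $\lambda$, and it is $(1/\kappa)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

For a length $H\in[1,\delta/\kappa]$, let $\zeta_i(d)=(\tilde g_i(x+Hd)-\tilde g_i(x))/H$. Let $d$ be the minimizer of

$$\Psi(d)=\operatorname{smax}(\zeta(d))+\frac{h(x+Hd)-h(x)}H+\frac{\|d\|^2}2 .$$

Put $\lambda=\nabla\operatorname{smax}(\zeta(d))$, $\pi=(\lambda,d)$, $b=b(H)=\Gamma_x(\pi)$ and $x_s=x+sd$. The next lemma collects the properties of this step.

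**Lemma 6.**

(i) We have $\|d\|\le R$ and $0\le\mathcal E_\kappa(\pi)-\|d\|^2/2\le m\kappa\log(m+2R/\kappa)$.

(ii) The pair $\pi$ minimizes $\mathcal E_\kappa+\Gamma_x/H$, and $b(H)$ is $(2R^2/\kappa)$-Lipschitz in $H$.

(iii) For $0\le s\le H$ and $i\in[m]$,

$$\Gamma_{x_s}(\pi)\le(1-s/H)\,b,\qquad \tilde F_i(x_s)\le\tilde F_i(x)-s\bigl(\|d\|^2-m\kappa\bigr).$$

(iv) Suppose that $H=1$ or $b\le\kappa H$. For $0\le s\le H-1$, the increments $\iota_i=\tilde g_i(x_{s+1})-\tilde g_i(x_s)$ satisfy

$$\max_i\iota_i-\langle\lambda,\iota\rangle\le m\kappa+\kappa H.$$

*Proof.* Write $\zeta=\zeta(d)$. The optimality conditions for $d$ and $\lambda$ are

$$-d\in\partial\tilde F_\lambda(x_H),\qquad \zeta_i+\frac\kappa{\lambda_i}=\langle\lambda,\zeta\rangle+m\kappa\quad(i\in[m]). \tag{9}$$

In particular,

$$\Gamma_{x_H}(\pi)=0,\qquad b=\tilde F_\lambda(x)-\tilde F_\lambda(x_H)-H\|d\|^2. \tag{10}$$

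(i) Since $x_H\in\operatorname{dom}h$, we have $|\zeta_i|\le\|d\|\le R$. Then (9) gives $1/\lambda_i\le m+2R/\kappa$.

(ii) For any $\hat\pi=(\hat\lambda,\hat d)$, take $z=x_H$ in the definition of $\Gamma_x$. This gives

$$\mathcal E_\kappa(\hat\pi)+\frac{\Gamma_x(\hat\pi)}H\ge\frac{\|\hat d\|^2}2-\langle\hat d,d\rangle-\langle\hat\lambda,\zeta\rangle-\kappa\sum_i\log\hat\lambda_i-\frac{h(x_H)-h(x)}H .$$

The right side is minimized at $\hat\pi=\pi$, where equality holds by (10). This proves the first claim.

Now let $\pi_1,\pi_2$ correspond to lengths $H_1,H_2$. For the norm $\|\lambda\|_1+\|d\|$, the function $\mathcal E_\kappa$ is $(\kappa/2)$-strongly convex. Adding the two minimality inequalities gives

$$\frac\kappa2\|\pi_1-\pi_2\|^2\le\Bigl|\frac1{H_1}-\frac1{H_2}\Bigr|\,R\,\|\pi_1-\pi_2\| .$$

Hence $|b(H_1)-b(H_2)|\le R\|\pi_1-\pi_2\|\le2R^2|H_1-H_2|/\kappa$.

(iii) Both inequalities hold at $s=0$. They hold at $s=H$ by (9) and (10). Convexity gives the intermediate values.

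(iv) For $H=1$, we have $\iota=\zeta$, and (9) applies. Assume now that $b\le\kappa H$.

Let $a_i(s)=\tilde g_i(x)+s\zeta_i-\tilde g_i(x_s)\ge0$ be the distance of $\tilde g_i$ below its chord. The function $s\mapsto\Gamma_{x_s}(\pi)$ is nonnegative, has chord $(1-s/H)b$, and differs from $\tilde F_\lambda(x_s)$ by an affine function. Since $h$ also lies below its chord,

$$\sum_i\lambda_ia_i(s)\le(1-s/H)\,b .$$

By convexity and (9),

$$\iota_i\le\frac{\tilde g_i(x_H)-\tilde g_i(x_s)}{H-s}=\zeta_i+\frac{a_i(s)}{H-s}\le\zeta_i+\frac b{\lambda_iH}\le\langle\lambda,\zeta\rangle+m\kappa .$$

On the other hand, $\iota_i=\zeta_i+a_i(s)-a_i(s+1)$, so $\langle\lambda,\iota\rangle\ge\langle\lambda,\zeta\rangle-b$. Subtracting proves the claim. ∎

The long step can be approximated accurately enough to retain these properties.

**Lemma 7.** With $\mathcal O(\kappa^{-1/2}\log(2/\kappa))$ calls, one can compute $\pi'=(\lambda',d')$ and $b'$ such that $x+Hd'\in\operatorname{dom}h$ and $|b'-b|\le\kappa/100$. Moreover, the following hold at the points $x+sd'$ in place of $x_s$, after $\kappa/100$ is added to each right side:

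- both inequalities of Lemma 6(iii), the first for $\pi'$ as well as for $\pi$;
- Lemma 6(iv), with $\lambda'$ in place of $\lambda$.

*Proof.* The function $\operatorname{smax}\circ\,\zeta$ is convex and $1$-Lipschitz. Its gradient has Lipschitz constant at most $1/\kappa+H/\delta\le2/\kappa$ and costs $2m$ calls. The proximal mapping of the rest of $\Psi$ costs one call.

Since $\Psi$ is $1$-strongly convex, Proposition 1(ii) halves the distance to $d$ in $\mathcal O(\kappa^{-1/2})$ iterations. Let $0<\epsilon\le1$. Starting at $0$ and restarting $\mathcal O(\log(2R/\epsilon))$ times, we obtain $d'$ with $\Psi(d')-\Psi(d)\le\epsilon^2/2$. Put $\lambda'=\nabla\operatorname{smax}(\zeta(d'))$. Then

$$\|d'-d\|\le\epsilon,\qquad\|\lambda'-\lambda\|_1\le\epsilon/\kappa,\qquad|h(x+Hd')-h(x_H)|\le(R+2)H\epsilon .$$

The last estimate holds because the other two terms of $\Psi$ have an $(R+1)$-Lipschitz sum on the ball of radius $R$.

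Define $b'$ by the formula in (10), with $(\lambda',d')$ in place of $(\lambda,d)$. We have $H\le1/\kappa$, and the weights multiply only differences of $\tilde g_i$, which are bounded by $R$. Hence the errors in $b'$, in (iv), and in (iii) at $s=H$ are $\mathcal O(\epsilon/\kappa)$.

Convexity extends (iii) to $0\le s\le H$. Replacing $\pi$ by $\pi'$ changes $\Gamma$ by $\mathcal O(\epsilon/\kappa)$. It remains to take $\epsilon$ to be a sufficiently small constant multiple of $\kappa^2$. ∎

### 5.2. The algorithm

**Line search.** Put $\bar H=\delta/\kappa$. We need a length $H\in[1,\bar H]$ such that

$$\bigl(H=1\ \text{ or }\ b(H)\le\kappa H\bigr)\qquad\text{and}\qquad\bigl(H=\bar H\ \text{ or }\ b(H)\ge0.9\,\kappa H\bigr). \tag{11}$$

Call a trial length *high* if $b'\ge0.95\,\kappa H$, and *low* otherwise. If $1$ is high, take $H=1$. If not, and $\bar H$ is low, take $H=\bar H$. In the remaining case, bisect while keeping a low left end and a high right end. Stop when the interval is shorter than $\kappa^2/(200R^2)$, and take its left end.

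By Lemmas 6(ii) and 7, the result satisfies (11). The search uses $\mathcal O(\kappa^{-1/2}\log^2(2/\kappa))$ calls.

> **Algorithm 1 (long-step solver).** Set $x=x^0$. For $r=0,1,\dots,\lceil\log_2N\rceil$, run phase $r$ as follows.
>
> 1. Set $n_r=2^r$, $\bar H_r=\lceil(\delta n_r^3)^{1/2}\rceil$ and $\kappa_r=\delta/\bar H_r$.
> 2. With $\kappa=\kappa_r$, find $H$ by the line search and $(\lambda',d')$ by Lemma 7.
> 3. Output $x+sd'$ for $s=1,\dots,\lfloor H\rfloor$, and replace $x$ by the last of these points.
> 4. If this phase has output fewer than $n_r$ points, return to step 2.

We call one pass through steps 2 and 3 a *block*. A block is *full* if $H=\bar H_r$. Each output comes with an explicit certificate.

**Lemma 8.** Every step of Algorithm 1 satisfies (AOC) with $\beta=1$, $w=0$, weights $\lambda'$, $\epsilon_1=2\delta$ and $\epsilon_2=(m+3)\delta$. Hence $\xi=\eta$, and (1) holds.

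*Proof.* Recall that $\kappa H\le\delta$. By (11) and Lemma 7, every output $x^+$ satisfies $\Gamma_{x^+}(\pi')\le1.01\,\delta$. Passing from $\tilde g_i$ to $g_i$ adds at most $\delta/2$, so $-d'\in\partial_{2\delta}F_{\lambda'}(x^+)$.

In the second part of (AOC), $h$ cancels. The increments of $g_i$ and $\tilde g_i$ differ by at most $\delta/2$. The error is therefore at most $m\kappa+\kappa H+\kappa/100+\delta\le(m+3)\delta$. ∎

## 6. Complexity analysis

It remains to count the blocks. Full blocks produce many iterates, and the other blocks decrease a potential.

**Theorem 2.** Let $0<\eta\le1$ and $\Lambda=\log(2N/\eta)$. On every problem in $\mathcal P_m(R)$, Algorithm 1 produces at least $N$ steps that satisfy (AOC) and (1) with tolerance $\eta$. The number of oracle calls is

$$\mathcal O\bigl(N^{1/4}\eta^{-3/4}\Lambda^2+N^{3/4}\eta^{-1/4}\Lambda^3\bigr),$$

with a constant depending only on $m$ and $R$.

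*Proof.* The first claim follows from Lemma 8. Let $\mathcal E^r$ be the value of $\mathcal E_{\kappa_r}$ at the exact pair of the last block of phase $r$. Phase $0$ has one block, and $\mathcal E^0=\mathcal O(1+\kappa_0\Lambda)$ by Lemma 6(i).

Fix $r\ge1$, and write $\kappa=\kappa_r$ and $\bar H=\bar H_r$. Note that $\kappa\le\kappa_{r-1}\le3\kappa$. Number the blocks of this phase $j=1,2,\dots$. Denote their exact data by $H_j$, $b_j$ and $\pi_j=(\lambda^j,d_j)$, and let $\pi_0=(\lambda^0,d_0)$ belong to the preceding block.

*Step 1: a potential.* Put $\varphi_j=H_j-\lfloor H_j\rfloor$. By (11) and Lemma 7, the last point $x$ of block $j$ satisfies $\Gamma_x(\pi_j)\le\kappa(\varphi_j+0.01)$. Likewise, $\Gamma_x(\pi_0)\le4\kappa$ at the starting point of the phase.

For $j\ge2$, compare $\pi_j$ with $\pi_{j-1}$ in Lemma 6(ii):

$$\mathcal E_\kappa(\pi_j)+\frac{b_j}{H_j}\le\mathcal E_\kappa(\pi_{j-1})+\frac{\kappa(\varphi_{j-1}+0.01)}{H_j}.$$

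Let $\Phi_j=\mathcal E_\kappa(\pi_j)+\kappa\varphi_j^2/2\ge0$. Since $2\varphi_{j-1}/H_j\le\varphi_{j-1}^2+H_j^{-2}$, we get

$$\Phi_j-\Phi_{j-1}\le-\frac{b_j}{H_j}+\frac\kappa2\bigl(\varphi_j^2+H_j^{-2}\bigr)+\frac{0.01\,\kappa}{H_j}.$$

We always have $\varphi_j^2+H_j^{-2}\le5/4$. This is clear for $H_j\ge2$, and it follows from convexity of $(H-1)^2+H^{-2}$ for $H_j<2$. By (11), a block that is not full therefore lowers $\Phi$ by at least $\kappa/4$.

A full block has $\varphi_j=0$ and raises $\Phi$ by at most $\kappa/\bar H$. There are at most $n_r/\bar H+1$ full blocks. Since $\bar H^2\ge\delta n_r^3$, together they raise $\Phi$ by at most $n_r^{-2}+\kappa$.

Comparing $\pi_1$ with $\pi_0$ gives $\Phi_1\le\mathcal E^{r-1}+5\kappa$. If $B_r$ is the number of blocks in the phase, we conclude that

$$B_r=\mathcal O\Bigl(1+\frac{n_r}{\bar H}+\frac{\mathcal E^{r-1}+n_r^{-2}}\kappa\Bigr),\qquad \mathcal E^r\le\min_{j\ge1}\Phi_j+n_r^{-2}+\kappa. \tag{12}$$

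*Step 2: the potential is small.* By Lemma 7, every $\tilde F_i$ decreases during the phase by at least

$$\sum_{j\ge1}\lfloor H_j\rfloor\bigl(\|d_j\|^2-(m+1)\kappa\bigr).$$

By the definition of $\Gamma$, the function $\tilde F_{\lambda^0}$ decreases by at most $4\kappa+R\|d_0\|\le4\kappa+R\sqrt{2\mathcal E^{r-1}}$. Since $\sum_j\lfloor H_j\rfloor\ge n_r$,

$$\min_{j\ge1}\frac{\|d_j\|^2}2\le\frac{R\sqrt{2\mathcal E^{r-1}}}{2n_r}+\mathcal O(\kappa)\le\frac{\mathcal E^{r-1}}8+\frac{R^2}{n_r^2}+\mathcal O(\kappa).$$

Lemma 6(i) and (12) now give $\mathcal E^r\le\mathcal E^{r-1}/8+\mathcal O(n_r^{-2}+\kappa_r\Lambda)$. The quantity $n_r^{-2}+\kappa_r\Lambda$ decreases by a factor of at most four per phase. Induction therefore yields $\mathcal E^r=\mathcal O(n_r^{-2}+\kappa_r\Lambda)$, and (12) becomes

$$B_r=\mathcal O\Bigl(\frac{n_r}{\bar H_r}+\frac1{n_r^2\kappa_r}+\Lambda\Bigr).$$

*Step 3: the total cost.* Each block costs $\mathcal O(\kappa_r^{-1/2}\Lambda^2)$ calls. If $\delta n_r^3\le1$, then $\kappa_r=\delta$ and $B_r\le n_r$, so $B_r\kappa_r^{-1/2}\le n_r^{1/4}\delta^{-3/4}$.

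Otherwise, $\kappa_r\asymp\delta^{1/2}n_r^{-3/2}$ and $B_r=\mathcal O((\delta n_r)^{-1/2}+\Lambda)$. In this case,

$$B_r\kappa_r^{-1/2}=\mathcal O\bigl(n_r^{1/4}\delta^{-3/4}+n_r^{3/4}\delta^{-1/4}\Lambda\bigr).$$

Summing over the phases completes the proof. ∎

The two theorems determine the cost of $N$ outer iterations up to logarithmic factors.

**Corollary 1.** Fix $m\ge2$, $1<p\le2$, $\eta_k=\bar\eta(k+1)^{-p}$ and $R\ge300\bar\beta(1+\tilde\eta)$. For large $N$, the least worst-case number of calls with which a deterministic solver produces $N$ admissible steps on $\mathcal P_m(R)$ lies between

$$cN^{(3p+1)/4}\qquad\text{and}\qquad CN^{(3p+1)/4}\log^2N,$$

where $c,C>0$ do not depend on $N$.

*Proof.* Apply Theorem 1, and Theorem 2 with $\eta=\eta_{N-1}$. The second term in Theorem 2 is of lower order because $p>1$. ∎

We finally express the bounds in terms of accuracy, under the hypothesis that Fan et al. (2026) use for their $\mathcal O(1/k)$ rate.

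**Corollary 2.** Fix $m\ge2$, a nonincreasing sequence $\eta_k$ with $\sum_k(k+1)\eta_k<\infty$, and $R\ge300\bar\beta(1+\tilde\eta)$. As $\varepsilon\to0$, every deterministic solver needs $\Omega(\varepsilon^{-7/4})$ calls in the worst case over $\mathcal P_m(R)$ to output an admissible sequence that reaches $\operatorname{gap}\le\varepsilon$. For $\eta_k=(k+1)^{-2}\log^{-2}(k+2)$, Algorithm 1 does so with $\mathcal O(\varepsilon^{-7/4}\log^{7/2}(1/\varepsilon))$ calls.

*Proof.* Monotonicity gives $(k+1)^2\eta_k\le2\sum_l(l+1)\eta_l$. The lower bound follows from Theorem 1 with $p=2$ and $N=\lceil3/\varepsilon\rceil-1$.

For the upper bound, take $\beta_k=1$. Setting $z=x^k$ in (2) gives $F_i(x^{k+1})\le F_i(x^k)+\eta_k$. Also $\psi_k(x^{k+1})-\psi_k(z)\ge\min_i(F_i(x^{k+1})-F_i(z))$. Summing (2) therefore yields

$$N\operatorname{gap}(x^N)\le\frac{R^2}2+\sum_k(k+1)\eta_k .$$

Now apply Theorem 2 with $N\asymp1/\varepsilon$ and $\eta=\eta_{N-1}$. ∎

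**Remark 1.** The problems themselves are cheaper to solve. Any $\varepsilon$-minimizer of $\psi_0=\max_i(F_i-F_i(x^0))$ has $\operatorname{gap}\le\varepsilon$ and worsens no objective by more than $\varepsilon$. Smoothing the $g_i$ and the maximum, and then applying FISTA, finds such a point with $\mathcal O(1/\varepsilon)$ calls (Nesterov, 2005; Beck and Teboulle, 2012). The extra factor $\varepsilon^{-3/4}$ comes from requiring every outer step to pass the criterion.

**Remark 2.** Theorem 1 applies to the full model (MOP), which contains $\mathcal P_m(R)$. Theorem 2 requires affine $f_i$. For general smooth $f_i$ on a bounded domain, each subproblem (P) is still one step of a problem with affine smooth parts. Lemmas 7 and 8, with $H=1$ and $\kappa=\delta$, solve it with $\mathcal O(\eta^{-1/2}\log(2/\eta))$ calls, where the constant also depends on a bound for the gradients. For $p=2$, the exponent of $N$ in the full model thus lies between $7/4$ and $2$. We do not determine it here.

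## 7. Conclusion

With two or more objectives and tolerances of order $k^{-2}$, no deterministic inner solver can carry out $N$ iterations of the method of Fan et al. (2026) with $o(N^{7/4})$ oracle calls in the worst case. This holds in high dimension, for proximal parameters in a fixed positive interval and domains of sufficiently large constant diameter. For affine smooth parts, the bound is attained up to logarithmic factors, as is the bound $N^{(3p+1)/4}$ for tolerances of order $k^{-p}$ with $1<p<2$.

The analysis does not cover randomized solvers or determine the sharp dependence on $m$.
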